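# Ordering Laws for the Eigenvectors of Laplacian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be the Laplacian of an $n\times n$ Wigner matrix whose entries have a fixed sub-Gaussian law. We ask for how long the $k$-th eigenvector of $L$ peaks at a vertex carrying the $k$-th largest diagonal entry. It is proven that the first failure occurs at $k=n^{\alpha+o(1)}$, where $\alpha\in[1/4,1/3]$ is an explicit function of the skewness, the kurtosis and the lattice span of the entries. Under Cramér's condition this index has a Rayleigh limit on the scale $n^{1/4}$. For the random graph $G(n,1/2)$ it has a Weibull limit on the scale $(n/\log n)^{1/3}$. We also show that the largest eigenvalue of $L$ is an explicit function of its largest diagonal entry, up to an error that vanishes in probability without any normalization of $L$.

## 1. Introduction

The comparison between the largest eigenvalue of a random Laplacian matrix and its largest diagonal entry underlies the analysis of semidefinite relaxations for synchronization and community detection [3]. It is also the approach that Arenas-Velilla and Pérez-Abreu [1] proposed for the limiting law of that eigenvalue. The law is Gumbel, as shown by Campbell, Luh and O'Rourke [8, 9]. The present paper asks how far down the spectrum the diagonal dictates the *order* of the eigenvectors.

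More specifically, let $X=(X_{ij})$ be an $n\times n$ symmetric matrix with zero diagonal, and let
$$L=D_X-X,\qquad D_X=\operatorname{diag}(d_1,\dots,d_n),\qquad d_i=\sum_jX_{ij}.$$
We assume the following throughout.

**Condition 1.** The entries $X_{ij}$, $i<j$, are independent copies of a sub-Gaussian random variable $\xi$ with zero mean and unit variance, whose law does not depend on $n$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $u_1,\dots,u_n$. Let $d_{(1)}\ge\dots\ge d_{(n)}$ be the ordered diagonal entries. A *peak* of a vector is a coordinate at which its modulus is largest. Choose a peak $i$ of $u_k$, and call $k$ *misplaced* if $d_i\ne d_{(k)}$. Let $K_n$ be the first misplaced index. Our results hold for every measurable choice of eigenvectors and peaks.

The answer involves two parameters. The first is
$$\kappa=\mathbb E\xi^4-m_3^2-1=\mathbb E(\xi^2-m_3\xi-1)^2,\qquad m_3=\mathbb E\xi^3,$$
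which vanishes exactly when $\xi$ takes two values. The second is the span $h$, the largest number such that $\xi$ is supported on a translate of $h\mathbb Z$, with $h=0$ if $\xi$ is non-lattice.

Our main result, Theorem 2, is that in probability
$$\frac{\log K_n}{\log n}\longrightarrow\alpha=\min\left\{\frac{\kappa+h^2}{4\kappa+h^2},\ \frac13\right\}.\tag{1.1}$$
Thus the exponent is not universal, although the Gumbel law is. It equals $1/4$ for Gaussian weights, $47/143$ for standardized throws of a fair die, and $1/3$ for the random graph $G(n,p)$ with fixed $0<p<1$. Theorem 3 gives the limiting law of $K_n$ under Cramér's condition and for $G(n,1/2)$.

Two mechanisms compete in (1.1). Two close diagonal entries can be exchanged by a second-order correction of size $\sqrt{\kappa/\log n}$. On a lattice this correction must bridge a gap $h$, which has polynomially small probability. Three close diagonal entries, on the other hand, can produce a misplaced eigenvector through the edges joining them.

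Section 2 reviews earlier work. In Section 3 we prove a local limit theorem for the large diagonal entries. In Section 4 we reduce each of the top $n^a$ eigenvectors, $a<1/2$, to an eigenvector of a matrix of bounded size, and deduce a sharp comparison of $\lambda_1$ with $\max_iL_{ii}$ (Theorem 1). The laws for $K_n$ are proved in Section 5.

## 2. On the extreme spectrum of the Laplacian

### 2.1. Eigenvalues

The empirical spectral distribution of $L/\sqrt n$ converges to the free convolution of the semicircle and Gaussian laws [7], and $\lambda_1/\sqrt{2n\log n}\to1$ in probability [11]. The Gumbel law for $\lambda_1$ stated in [1] has an incorrect centering. The correct law was established in [8] for Gaussian entries and in [9] under Condition 1. These papers treat any fixed number of top eigenvalues on the scale $\sqrt{n/\log n}$ of their fluctuations, and show that their centering exceeds that of the top diagonal entries by $\sqrt{n/(2\log n)}$.

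Our question requires control of polynomially many eigenvectors, and of relative eigenvalue positions on the scale $1/\sqrt{\log n}$. The function $x+g(x)$ in Theorem 1 comes from Biane's description of free convolution with the semicircle law [4]. The same kind of function locates the outliers of deformed Wigner matrices [10].

### 2.2. Eigenvectors

Nakatsukasa, Saito and Woei [15] asked whether the top Laplacian eigenvector of a graph always peaks at a vertex of largest degree, and gave a counterexample. Hata and Nakao [12] studied the correspondence between degrees and eigenvectors of random networks by simulation and formal perturbation theory.

The closest rigorous results we know concern independent potentials. For Wigner matrices with a sufficiently strong bounded potential whose density has a convex edge, Lee and Schnelli [14] proved that, for fixed $k$, the $k$-th eigenvector is partially localized at the $k$-th largest potential value. For the Anderson Hamiltonian, the relation between extreme eigenfunctions and extreme potential values is surveyed by Astrauskas [2]. We know of no earlier result on $K_n$.

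### 2.3. Random graphs

Let $A$ be the adjacency matrix of $G(n,p)$, let $J$ be the all-ones matrix, and put $X=(A-p(J-I))/\sqrt{p(1-p)}$. The graph Laplacian is
$$\sqrt{p(1-p)}\,L+p(nI-J).$$
The eigenvectors of $L$ with positive eigenvalues are orthogonal to the constants. They are therefore the top eigenvectors of the graph Laplacian, in the same order, and the degrees are ordered as the $d_i$. Ties among the largest degrees begin at ranks of order $(n/\log n)^{1/4}$ [5, Chapter 3]. By (1.1), the eigenvectors follow the degrees well beyond the first tie.

## 3. Local limit laws for the largest diagonal entries

We write $\ell=\log n$ and $w=\ell^3$. An event holds *w.h.p.* if its probability tends to one. Constants $c,C$ do not depend on $n$. For a set $S$ of vertices, $d_S=(d_i)_{i\in S}$, and $A_S$ is the principal submatrix of a matrix $A$. The second-order corrections are carried by
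$$Q=X^2-m_3D_X-(n-1)I,$$
whose entries are $Q_{ii}=\sum_{l\ne i}(X_{il}^2-m_3X_{il}-1)$ and $Q_{ij}=\sum_lX_{il}X_{jl}$ for $i\neq j$.

Let $\phi_n$ be the $N(0,n)$ density, and define $t(k)$ by $n\int_{t(k)}^\infty\phi_n=k$. For $c\le k\le\sqrt n$, fixed $r$ and $t=t(k)$,
$$t^2\sim2n\log\frac nk,\qquad n\phi_n(t)\sim\frac{kt}n,\qquad n^r\int_t^\infty\phi_n^r\sim\frac{k^r}r\Big(\frac tn\Big)^{r-1}.\tag{3.1}$$
Also, $\phi_n(x+O(w))\sim\phi_n(x)$ for $x=O(\sqrt{n\ell})$.

Fix $r$ and a set $S$ of $r$ vertices. We call the entries of $X_S$ *inner*. One of them exceeds $\ell$ in modulus with probability $O(e^{-c\ell^2})$. This is negligible in every estimate below, and we discard this event.

Let $\mathcal M$ be the space of symmetric $S\times S$ matrices with the Euclidean norm
$$|M|^2=\kappa^{-1}\sum_iM_{ii}^2+\sum_{i<j}M_{ij}^2.$$
If $\kappa=0$, we require zero diagonal and omit the first sum. Let $\mathcal G$ be a standard Gaussian element of $\mathcal M$. For $v=(x,M)\in\mathbb R^r\times\mathcal M$, put
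$$\rho_v=\exp\left(\frac{x\cdot d_S+\langle M,Q_S\rangle}n-\frac{|v|^2}{2n}\right).$$
Let $\nu$ be Lebesgue measure on $\mathbb R^r$ if $h=0$, and $h^r$ times counting measure on $(h\mathbb Z)^r$ if $h>0$. A point of $\mathbb R^r$ is *admissible* if $h=0$, or if its coordinates lie in the translate of $h\mathbb Z$ that carries the $d_i$. Cramér's condition is
$$\limsup_{|\theta|\to\infty}|\mathbb Ee^{\mathrm i\theta\xi}|<1.$$
It holds whenever $\xi$ has a density, and it implies $h=0$.

**Proposition 1.** *Let $\delta=1$, or let Cramér's condition hold and $1/n\le\delta\le1$. Let $v=(x,M)$ satisfy $|v|=O(\sqrt{n\ell})$, and let $z$ be admissible with $|z-x|=o(\sqrt n)$. Let $F$ be a bounded, almost everywhere continuous function on $\operatorname{supp}\nu\times\mathcal M$ that vanishes when its first argument is outside a compact set. Then, conditionally on the inner entries and uniformly in the parameters,*
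$$\mathbb E\left[\rho_vF\Big(\frac{d_S-z}\delta,\frac{Q_S-M}{\sqrt n}\Big)\right]=\Big(\frac\delta{\sqrt{2\pi n}}\Big)^r\left(\int\mathbb EF(y,\mathcal G)\,\nu(dy)+o(1)\right).\tag{3.2}$$

*Proof.* We combine exponential tilting with the Fourier argument of Stone [17] and Breiman [6]. Uniformity follows because the argument applies along any sequence of parameters.

Given the inner entries, $(d_S,Q_S)$ is a constant of size $O(\ell^2)$ plus a sum of i.i.d. vectors $Y_l$, $l\notin S$. The coordinates of $Y_l$ are $X_{il}$, $X_{il}^2-m_3X_{il}-1$ and $X_{il}X_{jl}$. They are centered and uncorrelated, so $Y_l$ has identity covariance for our norm. It also has exponential moments near the origin. Hence
$$\log\mathbb Ee^{\langle v,Y_l\rangle/n}=\frac{|v|^2}{2n^2}+O\big((\ell/n)^{3/2}\big),$$
and $\mathbb E\rho_v\to1$. Let $\mathbb P_v$ have density proportional to $\rho_v$. Under $\mathbb P_v$ the $Y_l$ are i.i.d. with mean $v/n+O(\ell/n)$, covariance $I+o(1)$ and bounded third moments. Their law is within $o(1)$ of the original one in total variation.

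Fix $u\in\mathcal M$ and set
$$\Psi(\theta)=\mathbb E_v\exp\big(\mathrm i\theta\cdot(d_S-z)+\mathrm i\langle u,Q_S-M\rangle/\sqrt n\big).$$
Write $\hat f(\theta)=\int e^{-\mathrm i\theta\cdot y}f(y)\,\nu(dy)$. Take $f$ finitely supported if $h>0$, and continuous and integrable with $\hat f$ compactly supported if $h=0$. Fourier inversion gives
$$\mathbb E_v\left[f\Big(\frac{d_S-z}\delta\Big)e^{\mathrm i\langle u,Q_S-M\rangle/\sqrt n}\right]=\Big(\frac\delta{2\pi}\Big)^r\int\hat f(\delta\theta)\Psi(\theta)\,d\theta,$$
where the integral is over $[-\pi/h,\pi/h]^r$ if $h>0$.

For a small fixed $\epsilon$ and $|\theta|\le\epsilon$, Taylor expansion gives $|\Psi(\theta)|\le e^{-cn|\theta|^2}$. On the rest of the range of integration,
$$|\Psi(\theta)|\le\Big(\prod_j|\mathbb Ee^{\mathrm i\theta_j\xi}|+o(1)\Big)^{n-r}\le e^{-cn}.$$
By the central limit theorem, $\Psi(\theta/\sqrt n)\to e^{-(|\theta|^2+|u|^2)/2}$. Dominated convergence proves (3.2) for $F(y,B)=f(y)e^{\mathrm i\langle u,B\rangle}$.

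If $h>0$, Lévy's continuity theorem finishes the proof. If $h=0$, fix a strictly positive $f_0$ of the above type and take $f(y)=f_0(y)e^{\mathrm i\omega\cdot y}$. Lévy's theorem gives weak convergence of the rescaled laws weighted by $f_0$, and we integrate $F/f_0$ against them. ∎

Taking absolute values in the inversion formula also shows that, for any set $B\subset S^c$ of at least $n/4$ vertices,
$$\sup_z\ \mathbb P_v\Big(\big(\textstyle\sum_{l\in B}X_{il}\big)_{i\in S}\in z+[0,1]^r\Big)\le Cn^{-r/2}.\tag{3.3}$$

An *$r$-cluster at level $k$* is a set of $r$ vertices whose diagonal entries lie in an interval of length $4w$ that meets $[t(k),2\sqrt{n\ell}]$.

**Corollary 1.** *Let $\delta$ and $F$ be as above, and let $|x|,|M|=O(\sqrt{n\ell})$. Then*
$$\mathbb P\big(d_S\in x+[0,\delta]^r,\ \langle M,Q_S\rangle\ge|M|^2\big)\le C\delta^re^{-|M|^2/2n}\prod_i\phi_n(x_i).\tag{3.4}$$
*If $x$ is admissible, then, also conditionally on the inner entries,*
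$$\mathbb EF\Big(\frac{d_S-x}\delta,\frac{Q_S}{\sqrt n}\Big)=\delta^r\prod_i\phi_n(x_i)\left(\int\mathbb EF(y,\mathcal G)\,\nu(dy)+o(1)\right).\tag{3.5}$$
*For $1\le k\le\sqrt n$,*
$$\mathbb E\,\#\{r\text{-clusters at level }k\}\le Ck\,(k\ell^4/\sqrt n)^{r-1}.\tag{3.6}$$
*If moreover $k\to\infty$, then*
$$\#\{i:d_i\ge t(k)\}/k\to1\quad\text{in probability}.\tag{3.7}$$

*Proof.* On the event in (3.4) we have $\rho_v\ge ce^{|v|^2/2n}$, and we apply (3.2) to the indicator of a box. For (3.5), take $v=(x,0)$ and note that $\rho_v\sim e^{|x|^2/2n}$ wherever $F\ne0$. Summing (3.4) with $M=0$ over unit cubes and using (3.1) gives (3.6).

By (3.5) with $r=1,2$, the number of $d_i$ in $[t(k),2\sqrt{n\ell}]$ has its first two factorial moments asymptotic to $k$ and $k^2$. Chernoff's bound gives $\max_i|d_i|\le2\sqrt{n\ell}$ w.h.p., and (3.7) follows. ∎

## 4. Estimates for the largest eigenvalues and their eigenvectors

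Fix $0<a<b<1/2$. Put $t_a=t(n^a)$, $t_b=t(n^b)$ and $t_*=(t_a+t_b)/2$, so that $t_*-t_b\ge c\sqrt{n\ell}$. Split the vertices into
$$T=\{i:|d_i|>t_b\},\qquad U=T^c.$$
Choose an integer $r_0\ge3$ with $(r_0+1)b<r_0/2$.

Let $\Omega$ be the event on which the following hold.

1. $\max|X_{ij}|\le C\sqrt\ell$, $\|X\|\le C\sqrt n$, $\max|d_i|\le2\sqrt{n\ell}$ and $\max|Q_{ij}|\le C\sqrt{n\ell}$.
2. $\max_i\sum_jX_{ij}^4\le Cn$, $\sum_id_i^4\le4n^3$ and $|\sum_id_i|\le n\ell$.
3. $|T|\le3n^b$, no $|d_i|$ is within $w$ of $t_b$, and each interval of length $4w$ in $[t_b,\infty)$ contains at most $r_0$ diagonal entries.

This event holds w.h.p. Item 1 consists of standard sub-Gaussian and Bernstein bounds. Item 2 follows from moment bounds and Chebyshev's inequality, since $(d_1,d_2)/\sqrt n$ converges with all its moments to a pair of independent standard Gaussians. Item 3 follows from (3.1) and Corollary 1 applied to $\pm X$.

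### 4.1. Quadratic forms

As in [9, 13], we separate a few rows from the rest of the matrix by also removing their contribution to the diagonal. For $1\le|S|\le r_0$, take the Laplacian of $X_{S^c}$ and keep only the rows and columns whose diagonal entry has modulus at most $t_b$. Call the result $H^S$. It is independent of the rows of $X$ indexed by $S$. Let $X_i$ be row $i$ of $X$, restricted to the index set of $H^S$.

On $\Omega$, deleting $S$ moves each diagonal entry by $O(\sqrt\ell)$. By item 3, the index set of $H^S$ is then exactly $U\setminus S$. Moreover, on $\Omega$,
$$\|H^S\|\le t_b+C\sqrt n,\qquad\|H^S\|_{HS}\le Cn,\qquad|\operatorname{tr}H^S|\le2n\ell.\tag{4.1}$$
Put $A_q=(H^S)^q/t_*^{q+1}$. Define
$$Z_S=\max_{i,j\in S}\ \sum_{q\ge1}\big|X_i^{\mathsf T}A_qX_j-\mathbf 1_{i=j}\operatorname{tr}A_q\big|$$
if (4.1) holds, and $Z_S=0$ otherwise.

**Proposition 2.** *(i) W.h.p., $Z_S\le C\ell^{-1/2}$ for all $S$ with $1\le|S|\le r_0$.*

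*(ii) For $|S|=r\le r_0$, $|x|=O(\sqrt{n\ell})$ and every fixed $m\ge1$,*
$$\mathbb P\big(d_S\in x+[0,1]^r,\ Z_S>\ell^{-3/4}\big)\le C_m\ell^{-m/4}\prod_i\phi_n(x_i).$$

*Proof.* Condition on $H^S$ and assume (4.1). Since $\|H^S\|\le(1-c)t_*$, summing geometric series gives
$$\sum_q\|A_q\|\le\frac C{\sqrt{n\ell}},\qquad\sum_q\|A_q\|_{HS}\le\frac C\ell,\qquad\sum_q|\operatorname{tr}A_q|\le\frac{C\sqrt n}{\ell^{3/2}}.$$
For the last bound we used $|\operatorname{tr}H^q|\le\|H\|^{q-2}\|H\|_{HS}^2$ for $q\ge2$.

The Hanson–Wright inequality [16] implies that a vector $Y$ with independent, centered, uniformly sub-Gaussian coordinates satisfies
$$\|Y^{\mathsf T}AY-\mathbb EY^{\mathsf T}AY\|_{L^m}\le C\big(\sqrt m\,\|A\|_{HS}+m\|A\|\big),\qquad m\ge1.$$
Bilinear forms are covered by concatenating the two vectors. By Minkowski's inequality, $\|Z_S\|_{L^m}\le C(\sqrt m/\ell+m/\sqrt{n\ell})$. Markov's inequality with $m=(r_0+1)\ell$ and a union bound prove (i).

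For (ii), condition also on the inner entries and pass to $\mathbb P_v$ with $v=(x,0)$. This contributes a factor $Ce^{-|x|^2/2n}$. Under $\mathbb P_v$ the entries $X_{il}$, $i\in S$, $l\notin S$, are independent, uniformly sub-Gaussian and identically distributed within each row. Their means are $O(\sqrt{\ell/n})$ and their variances are $1+O(\sqrt{\ell/n})$. Hence
$$\sum_q\big|\mathbb E_vX_i^{\mathsf T}A_qX_j-\mathbf 1_{i=j}\operatorname{tr}A_q\big|\le C\sum_q\big(\ell\|A_q\|+\sqrt{\ell/n}\,|\operatorname{tr}A_q|\big)\le\frac C\ell.$$

Split $S^c$ into three blocks of size at least $n/4$. Each $X_i^{\mathsf T}A_qX_j$ is then a sum of nine forms, one for each ordered pair of blocks. For given $i,j$ and a given pair, let $Z'$ be the sum over $q$ of the moduli of the centered forms. The Hanson–Wright inequality, together with the sub-Gaussian bound for the linear terms produced by the means, gives
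$$\|Z'\|_{L^m(\mathbb P_v)}\le C_m\sum_q\big(\|A_q\|_{HS}+\sqrt\ell\,\|A_q\|\big)\le C_m/\ell.$$
If $Z_S>\ell^{-3/4}$, some $Z'$ exceeds $\ell^{-3/4}/10$, which has probability at most $C_m\ell^{-m/4}$. This $Z'$ is independent of one of the blocks. Applying (3.3) to that block supplies the factor $Cn^{-r/2}$. ∎

**Proposition 3.** *On $\Omega$, let $t_*\le\lambda\le3\sqrt{n\ell}$, $|S|\le r_0$ and $G^S=(\lambda-L_{U\setminus S})^{-1}$. Then, for $i,j\in S$,*
$$X_i^{\mathsf T}G^SX_j=\mathbf 1_{i=j}\Big(\operatorname{tr}G^S+\frac{m_3d_i}\lambda\Big)+\frac{Q_{ij}}\lambda+O(\ell^{-1}+Z_S).$$

*Proof.* We have $L_{U\setminus S}=H^S+V$, where $V$ is diagonal with $V_{ll}=\sum_{i\in S}X_{il}$. Let $\tilde G=(\lambda-H^S)^{-1}$. Both resolvents have norm $O(1/\sqrt{n\ell})$, and $G^S-\tilde G=G^SV\tilde G$. Since $\sum_l|V_{ll}|\le Cn$, their traces differ by $O(1/\ell)$.

Let $A$ be either $H^S$ or $L_{U\setminus S}$. By item 2 and Cauchy–Schwarz, $\sum_ld_l^2X_{il}^2\le Cn^2$, and hence $\|AX_i\|\le Cn$. In the identity
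$$(\lambda-A)^{-1}X_i=\lambda^{-1}X_i+\lambda^{-1}(\lambda-A)^{-1}AX_i,$$
the last vector therefore has norm $O(1/\ell)$. It follows that
$$\big\||V|^{1/2}(\lambda-A)^{-1}X_i\big\|^2\le\frac2{\lambda^2}\sum_l|V_{ll}|X_{il}^2+\frac{C\|V\|}{\ell^2}\le\frac C\ell.$$
Thus $X_i^{\mathsf T}(G^S-\tilde G)X_j=O(1/\ell)$, and we may replace $G^S$ by $\tilde G$.

Expand $\tilde G$ in powers of $H^S/\lambda$. The terms of positive degree contribute at most $Z_S$ to $X_i^{\mathsf T}\tilde GX_j-\mathbf 1_{i=j}\operatorname{tr}\tilde G$. The term of degree zero contributes
$$\frac{X_i\cdot X_j-\mathbf 1_{i=j}|U\setminus S|}\lambda=\frac{Q_{ij}+\mathbf 1_{i=j}m_3d_i+O(n^b\ell)}\lambda,$$
and $n^b\ell/\lambda=o(1/\ell)$. ∎

### 4.2. Reduction to matrices of bounded size

Put
$$S_k=\{i:|d_i-d_{(k)}|\le w\},\qquad k'=k-\#\{j:d_j>d_{(k)}+w\}.$$
Thus $d_{(k)}$ is the $k'$-th largest diagonal entry in $S_k$.

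**Proposition 4.** *W.h.p., the following holds for every $k$ with $d_{(k)}\ge t_a$. The set $S=S_k$ has at most $r_0$ elements and contains all the peaks of $u_k$. The restriction of $u_k$ to $S$ is an eigenvector for the $k'$-th largest eigenvalue of a symmetric matrix*
$$B_k=L_S+\frac{Q_S}{d_{(k)}}+O(\ell^{-1}+Z_S).\tag{4.2}$$
*That eigenvalue is $\mu=\lambda_k-\operatorname{tr}(\lambda_k-L_U)^{-1}-m_3$.*

*Proof.* Work on $\Omega$ and on the event of Proposition 2(i). Write $\lambda=\lambda_k$, $u=u_k$ and $G=(\lambda-L_U)^{-1}$. Weyl's inequality gives $|\lambda-d_{(k)}|\le C\sqrt n$. Hence $\lambda\ge t_*$, $G$ is positive definite, and $\operatorname{tr}G\le C\sqrt{n/\ell}$.

We first eliminate $U$. By Proposition 3, applied to subsets of $T$ with at most two elements, the Schur complement of $L_U-\lambda$ in $L-\lambda$ is
$$P=L_T-\lambda+X_{TU}GX_{UT}=\operatorname{diag}(d_i-\mu)_{i\in T}+E,\qquad\max|E_{ij}|\le C\sqrt\ell.$$
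We have $Pu_T=0$ and $\|u_U\|\le\|G\|\,\|X\|\,\|u_T\|\le C\ell^{-1/2}\|u_T\|$.

Let $\mathcal I$ be any interval of length $2w$ containing $[\mu-w/2,\mu+w/2]$. Put $S=\{i:d_i\in\mathcal I\}\subset T$ and $S'=T\setminus S$. Item 3 gives $|S|\le r_0$ and
$$\sum_{j\in S'}\frac1{|d_j-\mu|}\le\frac{C\ell}w+\frac{|T|}{t_b}\le\frac C{\ell^2}.$$
Let $\Lambda=\operatorname{diag}(|d_j-\mu|^{-1/2})_{j\in S'}$. Bounding Hilbert–Schmidt norms, we obtain
$$\Lambda P_{S'}\Lambda=\operatorname{diag}(\operatorname{sgn}(d_j-\mu))+O(\ell^{-3/2}),\qquad\|\Lambda P_{S'S}\|\le C\ell^{-1/2}.$$
So $P_{S'}$ is invertible, and its number of positive eigenvalues is $j_0=\#\{j:d_j\text{ lies above }\mathcal I\}$. The second Schur complement satisfies
$$P'=P_S-P_{SS'}P_{S'}^{-1}P_{S'S}=P_S+O(1/\ell).$$
Moreover, $P'u_S=0$ and $\|u_{S'}\|\le C\ell^{-1/2}\|u_S\|$. Hence $S$ is nonempty and contains all the peaks of $u$.

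The matrix $L-\lambda$ is congruent to $(L_U-\lambda)\oplus P_{S'}\oplus P'$. It has fewer than $k$ positive eigenvalues and at least $k$ nonnegative ones. By Sylvester's law of inertia, $\mu$ is the $(k-j_0)$-th largest eigenvalue of
$$P'+\mu=\operatorname{diag}(d_S)+O(\sqrt\ell).$$
Weyl's inequality now gives $|\mu-d_{(k)}|\le C\sqrt\ell$.

We may therefore choose $\mathcal I=[d_{(k)}-w,d_{(k)}+w]$, for which $S=S_k$ and $k-j_0=k'$. Since $d_i/\lambda=1+O(1/\ell)$ for $i\in S$, Proposition 3 shows that $B_k=P'+\mu$ satisfies (4.2). ∎

### 4.3. The largest eigenvalue and the largest diagonal entry

Let
$$g(x)=e^{-x^2/2}\int_0^xe^{y^2/2}\,dy=\mathrm{p.v.}\!\int\frac{\phi_1(y)}{x-y}\,dy.$$

**Theorem 1.** *Assume Condition 1 and let $\Delta=\max_iL_{ii}$. Then*
$$\sqrt{2\log n}\,\Big(\lambda_1-\Delta-\sqrt n\,g(\Delta/\sqrt n)-m_3\Big)$$
*converges in distribution to $N(0,\kappa)$, interpreted as $0$ if $\kappa=0$.*

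*Proof.* Apply (3.6), (3.7) and Proposition 2(ii) at level $k=\ell$. W.h.p., $S_1$ is a single vertex $i$, and $Z_{\{i\}}\le\ell^{-3/4}$. With $G=(\lambda_1-L_U)^{-1}$, Proposition 4 gives
$$\lambda_1-\Delta-\operatorname{tr}G-m_3=Q_{ii}/\Delta+O(\ell^{-3/4}).\tag{4.3}$$
By (3.5) and factorial moments, the points $(t^{-1}(d_j),Q_{jj}/\sqrt n)$ converge to a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $dx\otimes N(0,\kappa)$. Hence $Q_{ii}/\sqrt n$ converges in law to $N(0,\kappa)$, and $\Delta/\sqrt{2n\ell}\to1$ in probability. It remains to show that $\operatorname{tr}G=\sqrt n\,g(\Delta/\sqrt n)+O_{\mathbb P}(1/\ell)$.

For $j\in U$, interlacing gives $|\operatorname{tr}G-\operatorname{tr}G^{\{j\}}|\le\|G\|$. By Proposition 3 and (4.3),
$$G_{jj}^{-1}=\lambda_1-d_j-X_j^{\mathsf T}G^{\{j\}}X_j=\Delta-d_j+O(1).$$
Let $\chi$ be a smooth cutoff equal to one on $[-t_b,t_b]$ and to zero outside $[-t_*,t_*]$, with $\chi^{(m)}=O((n\ell)^{-m/2})$. Put $f_x(y)=\chi(y)/(x-y)$. Since $\Delta-d_j\ge c\sqrt{n\ell}$ on $U$ and $|T|\le3n^b$,
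$$\operatorname{tr}G=\sum_{j=1}^nf_\Delta(d_j)+O(1/\ell).$$

For $t_a\le x\le2\sqrt{n\ell}$, the derivatives of $f_x(y)$ of total order $m$ are $O((n\ell)^{-(m+1)/2})$. Each entry of $X$ affects two of the $d_j$. By the Efron–Stein inequality, $\sum_jf_x(d_j)$ has variance $O(\ell^{-2})$, and its derivative in $x$ has variance $O(\ell^{-2}/(n\ell))$. Integrating in $x$ gives
$$\mathbb E\sup_x\Big|\sum_jf_x(d_j)-n\,\mathbb Ef_x(d_1)\Big|\le C/\ell.$$
Lindeberg replacement gives
$$n\Big|\mathbb Ef_x(d_1)-\int f_x\phi_n\Big|\le Cn^2\|f_x'''\|_\infty+Cn\|f_x''\|_\infty\le C/\ell^2.$$
Finally, with $\omega=n(1-\chi)\phi_n$,
$$\Big|\sqrt n\,g(x/\sqrt n)-n\int f_x\phi_n\Big|=\Big|\mathrm{p.v.}\!\int\frac{\omega(y)}{x-y}\,dy\Big|\le2\sqrt n\,\|\omega'\|_\infty+\frac{\|\omega\|_1}{\sqrt n},$$
which is $O(n^{b-1/2}\ell)$ by (3.1). ∎

**Remark.** Since $g'(x)\to0$ as $x\to\infty$, Theorem 1 can be inverted with an error that tends to zero. For lattice entries, rounding then recovers $\Delta$. In particular, for fixed $p$, the largest Laplacian eigenvalue of $G(n,p)$ determines the maximum degree exactly, w.h.p.

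## 5. Limiting laws for the first misplaced eigenvector

We begin with the matrices of sizes two and three. For a symmetric $3\times3$ matrix $E$, put
$$\psi(E)=E_{12}+E_{13}+2E_{23}-3|E_{12}-E_{13}|.$$

**Proposition 5.** *(i) If a symmetric $2\times2$ matrix $B$ has $B_{11}>B_{22}$, then its $k$-th eigenvector has its only peak at $k$, for $k=1,2$.*

*(ii) If $\gamma>h/2>0$, then the middle eigenvalue of $\operatorname{diag}(h,0,0)+\gamma(J-I)$ is simple, and its eigenvector has its only peak at $1$.*

*(iii) There is an $\epsilon_0>0$ with the following property. Let $a_1\ge a_2\ge a_3$ differ by even integers, and let $E$ be symmetric with $\|E\|\le\epsilon_0$. Let $u$ be a $k$-th eigenvector of $\operatorname{diag}(a_1,a_2,a_3)+J-I+E$. Then every peak $i$ of $u$ has $a_i=a_k$, unless $k=2$ and $a_1-2=a_2=a_3$. In that case $u$ can be scaled so that*
$$|u(1)|-\max\{|u(2)|,|u(3)|\}=\tfrac16\psi(E)+O\big(\max_i|E_{ii}|+\|E\|^2\big).\tag{5.1}$$

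*Proof.* Part (i) follows from the explicit eigenvectors.

For the rest, consider $\operatorname{diag}(a_1,a_2,a_3)+\gamma J$ with $\gamma>0$, and put $a_0=\infty$. If $a_{k-1}=a_k$, its $k$-th eigenvalue is $a_k$, with eigenvectors supported on $\{i:a_i=a_k\}$. Otherwise the $k$-th eigenvalue is simple. It is the root $\mu\in(a_k,a_{k-1})$ of
$$f(\mu):=\sum_i\frac1{\mu-a_i}=\frac1\gamma,$$
with eigenvector $(1/(\mu-a_i))_i$. The peaks are at the $a_i$ nearest to $\mu$.

For $k=1$ the nearest value is $a_1$. For $k\ge2$, let $y$ be the midpoint of $(a_k,a_{k-1})$. Since $f$ decreases on this interval, $\mu$ is strictly nearer to $a_k$ if $f(y)<1/\gamma$, and strictly nearer to $a_{k-1}$ if $f(y)>1/\gamma$. Two of the three terms of $f(y)$ cancel. In (ii) this leaves $f(y)=2/h>1/\gamma$. In (iii), where $\gamma=1$, it leaves $f(y)\le1$, with equality only in the exceptional case. This proves (ii), and the first claim of (iii) for $E=0$.

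That claim is trivial for every $E$ if $a_1=a_3$. For $0<a_1-a_3\le C_1$ there are finitely many matrices up to a shift, all with simple spectrum, so it persists for small $E$.

If $a_1-a_3>C_1$, one of the $a_i$ is at distance more than $C_1/2$ from the other two. The corresponding eigenvector is within $O(1/C_1)$ of a coordinate vector, and the other two eigenvectors are $O(1/C_1)$ at that coordinate. Eliminating it by a Schur complement changes the remaining $2\times2$ block by $O(1/C_1)$. If the two remaining $a_i$ are equal there is nothing to prove. Otherwise (i) applies, once $C_1$ is large and $\epsilon_0$ is small.

In the exceptional case we may take $(a_1,a_2,a_3)=(2,0,0)$. The unperturbed eigenvalues are $3,0,-1$, with eigenvectors $(2,1,1)$, $(-1,1,1)$ and $(0,1,-1)$. Up to the error in (5.1), first-order perturbation theory gives
$$u=(-1,1,1)-\frac{E_{12}+E_{13}+2E_{23}}{18}\,(2,1,1)+\frac{E_{13}-E_{12}}2\,(0,1,-1),$$
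which implies (5.1). ∎

We can now prove the main result. Write
$$\beta_2(a)=2a-\frac12-(1-a)\frac{h^2}{2\kappa},\qquad\beta_3(a)=3a-1,\qquad\beta=\max\{\beta_2,\beta_3\},$$
with $\beta_2=-\infty$ if $\kappa=0$. The function $\beta$ is continuous and increasing, and its zero is the number $\alpha$ in (1.1).

**Theorem 2.** *Assume Condition 1. Then $\log K_n/\log n\to\alpha$ in probability. Moreover, for each $a\in(\alpha,1/2)$, the number $N_n(a)$ of misplaced indices $k\le n^a$ satisfies*
$$\frac{\log N_n(a)}{\log n}\to\beta(a)\quad\text{in probability}.$$

*Proof.* Fix $0<a<1/2$ and put $t=t_a$. Let $N$ be the number of misplaced $k$ with $d_{(k)}\ge t$. By (3.7) and the continuity of $\beta$, it suffices to prove, for every $\epsilon>0$, that w.h.p.
$$N\le n^{\beta(a)+\epsilon},\qquad\text{and}\qquad N\ge n^{\beta(a)-\epsilon}\ \text{ if }a>\alpha.$$
All clusters in this proof are at level $n^a$.

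*Upper bound.* We use Propositions 2(i) and 4. An index with $|S_k|=1$ is not misplaced. The number of indices with $|S_k|\ge3$ is at most three times the number of $3$-clusters, whose mean is at most $n^{\beta_3(a)+o(1)}$ by (3.6).

Suppose $k$ is misplaced and $S_k=\{i,j\}$. Then $d_i\ne d_j$, say $d_i>d_j$, and Proposition 5(i) forces $(B_k)_{ii}\le(B_k)_{jj}$. If $h=0$, we simply count all $2$-clusters. If $h>0$, then $d_i-d_j\ge h$, so
$$Q_{jj}-Q_{ii}\ge y:=(h-C\ell^{-1/2})\,t.$$
This is impossible if $\kappa=0$. If $\kappa>0$, apply (3.4) with $M=\operatorname{diag}(-y/2,y/2)$. It multiplies the bound (3.6) by
$$e^{-y^2/(4\kappa n)}=n^{-(1-a)h^2/(2\kappa)+o(1)}.$$
In every case the mean number of such pairs is at most $n^{\beta_2(a)+o(1)}$. Markov's inequality gives the upper bound.

*Lower bound.* Let $a>\alpha$ and fix a small $\eta>0$. We choose a size $r$, a matrix $M_0\in\mathcal M$ and a pattern for an ordered $r$-tuple $S$, whose vertices we label $1,\dots,r$.

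- If $\beta_2(a)>\beta_3(a)$, then $\kappa>0$. Take $r=2$. Put $h'=h$ if $h>0$ and $h'=\eta$ otherwise, and let $M_0=(h'/2+\eta)\operatorname{diag}(-1,1)$. The pattern is $0<d_1-d_2\le h'$.
- If $\beta_2(a)\le\beta_3(a)$, then $h>0$, so $\xi$ has an atom $\xi_0$ with $|\xi_0|\ge h/2$. Take $r=3$, $\sigma=-\operatorname{sgn}\xi_0$ and $M_0=\sigma\eta(J-I)$. The pattern is that $X_{12}=X_{13}=X_{23}=\xi_0$ and $d_1-\sigma h=d_2=d_3$.

Let $\mathcal E_S$ be the event that the pattern occurs and
$$t\le d_r\le t+\sqrt n/\ell,\qquad|Q_S-tM_0|\le\sqrt n.$$

Suppose $\mathcal E_S$ occurs and $S$ is not contained in an $(r+1)$-cluster. Then $S_k=S$ for the ranks $k$ occupied by $S$. For those with $d_{(k)}\geq t$, (4.2) reads $B_k=L_S+M_0+o(1)$. In the first case $(B_k)_{11}<(B_k)_{22}$, so both ranks are misplaced. In the second case
$$B_k=d_3I+\sigma\big(\operatorname{diag}(h,0,0)+(|\xi_0|+\eta)(J-I)\big)+o(1),$$
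so the middle rank is misplaced by Proposition 5(ii).

We count these tuples by a weighted second moment argument. Let $\rho_S$ be the weight $\rho_v$ on $S$, with $v=(t(1,\dots,1),tM_0)$. Uniformly on $\mathcal E_S$,
$$\rho_S=n^{(1-a)(r+|M_0|^2)+o(1)}.$$
Summing (3.2) over the unit cells or lattice points available to $d_r$ gives
$$\mathbb E[\rho_S;\mathcal E_S]\sim c\,n^{-(r-1)/2}/\ell,\qquad c>0.$$
The expected number of tuples for which $\mathcal E_S$ occurs is therefore $n^{\beta'+o(1)}$, where
$$\beta'=ra-\frac{r-1}2-(1-a)|M_0|^2.$$
As $\eta\to0$ we have $\beta'\to\beta(a)$. Hence, for small $\eta$,
$$\beta'>\max\{0,\ (r+1)a-r/2\}.\tag{5.2}$$

Put $W=\sum_S\rho_S\mathbf 1_{\mathcal E_S}$. For disjoint $S$ and $S'$, the product $\rho_S\rho_{S'}$ is the weight on $S\cup S'$ with a block diagonal parameter. By Proposition 1 on $S\cup S'$, disjoint tuples contribute $(1+o(1))(\mathbb EW)^2$ to $\mathbb EW^2$.

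Two overlapping tuples that both occur either have the same vertex set or form a cluster with more than $r$ vertices. By (3.6) and (5.2), the expected number of such pairs is at most $n^{\beta'+o(1)}$. They contribute at most $n^{-\beta'+o(1)}(\mathbb EW)^2$.

Thus $W/\mathbb EW\to1$ in probability, and w.h.p. at least $n^{\beta'-o(1)}$ tuples occur. By (3.6), (5.2) and Markov's inequality, only a vanishing fraction of them lie in an $(r+1)$-cluster. Among the others, distinct vertex sets give distinct misplaced indices. Taking $\eta$ small proves the lower bound. ∎

**Theorem 3.** *Assume Condition 1 and let $s>0$.*

*(a) If $\xi$ satisfies Cramér's condition, then*
$$\mathbb P\big(K_n>s\,n^{1/4}\big)\to\exp\Big(-\frac{s^2}2\sqrt{\frac\kappa\pi}\Big).$$
*For Gaussian entries the limit is $\exp(-s^2/\sqrt{2\pi})$.*

*(b) If $\xi$ is uniform on $\{-1,1\}$, which is the case of $G(n,1/2)$, then*
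$$\mathbb P\big(K_n>s\,(n/\log n)^{1/3}\big)\to\exp\Big(-\frac{4s^3}{27}\Big).$$

*Proof.* Put $r=2$ and $k_n=sn^{1/4}$ in (a). Put $r=3$ and $k_n=s(n/\ell)^{1/3}$ in (b). Let $t=t(k_n)$, $\varepsilon=\sqrt n/t$ and $\mathcal Q=Q/\sqrt n$. Note that $\varepsilon$ is of order $\ell^{-1/2}$. By (3.7) and continuity in $s$, it suffices to find the limiting probability that no index $k$ with $d_{(k)}\ge t$ is misplaced. We use Section 4 with $a=2/5$, and all clusters are at level $k_n$.

By (3.6), the mean number of $r$-clusters is $O(\ell^8)$, and that of clusters of any fixed larger size is $O(n^{-c})$. W.h.p. there is thus no $(r+1)$-cluster. By (3.1) and (3.4), w.h.p. no $d_i$ is within $4w$ of $t$. Moreover, w.h.p. every $r$-cluster $S$ satisfies
$$d_S\in[t,t+\sqrt n]^r,\qquad|\mathcal Q_S|\le\ell^{1/8},\qquad Z_S\le\ell^{-3/4}.$$
Indeed, exceeding any of the three upper bounds multiplies the bound (3.6) by a factor smaller than every power of $1/\ell$, by (3.4) and Proposition 2(ii). Whenever $S_k=S$ is an $r$-cluster, (4.2) becomes
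$$B_k=L_S+\varepsilon\big(\mathcal Q_S+O(\ell^{-1/4})\big).\tag{5.3}$$

*(a)* For $|\eta|\le1$ and an integer $A\ge2$, let $W(\eta)$ count the ordered pairs $(i,j)$ with
$$t\le d_j\le t+\sqrt n,\qquad0<\frac{d_i-d_j}\varepsilon<\min\{A,\ \mathcal Q_{jj}-\mathcal Q_{ii}+\eta\}.$$
Apply (3.5) with $\delta=\varepsilon$ and sum over cells of length $\varepsilon$. By (3.1), $n^2\varepsilon\int_t^{t+\sqrt n}\phi_n^2\to s^2/2$. Hence
$$\mathbb EW(\eta)\to\tau(\eta):=\frac{s^2}2\,\mathbb E\min\{A,(\mathcal G_{22}-\mathcal G_{11}+\eta)_+\}.$$

Consider the $m$-th factorial moment of $W(\eta)$. Families of disjoint pairs contribute $\tau(\eta)^m+o(1)$, by (3.5) on $2m$ vertices. In any other family, the connected components of the union are clusters, and one of them has more than $r$ vertices. Since the bound (3.4) factorizes, these families contribute $O(\ell^Cn^{-c})$. So $W(\eta)$ converges in law to a Poisson variable with mean $\tau(\eta)$.

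Let $\eta>0$. By (5.3) and Proposition 5(i), w.h.p. the event $W(-\eta)>0$ implies a misplaced index with $d_{(k)}\ge t$. Conversely, such an index implies $W(\eta)>0$, unless some $2$-cluster satisfies
$$m\le(d_i-d_j)/\varepsilon<m+1,\qquad\mathcal Q_{jj}-\mathcal Q_{ii}\ge m-1$$
for an integer $m$ with $A\le m\le C\ell^{1/8}$. By (3.4), this exception has probability at most $C\sum_{m\ge A}e^{-(m-1)^2/(4\kappa)}$. Now let $n\to\infty$, then $A\to\infty$ and $\eta\to0$. Since $\mathbb E(\mathcal G_{22}-\mathcal G_{11})_+=\sqrt{\kappa/\pi}$, part (a) follows.

*(b)* Here $h=2$ and $Q_{ii}=0$. As in the proof of Theorem 2, an index with $|S_k|\le2$ is not misplaced.

For $S=\{i,j,l\}$, put $\sigma=-X_{ij}X_{il}X_{jl}$. There is a diagonal sign matrix $\Sigma$, depending only on the inner entries, such that
$$\sigma\Sigma L_S\Sigma=\operatorname{diag}(\sigma d_S)+J-I.$$
Conjugation by $\Sigma$ preserves peaks. Multiplication by $-1$ reverses the order of both the eigenvalues and the diagonal entries. So Proposition 5(iii) applies to (5.3).

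Let $W(\eta)$ count the triples, with a distinguished vertex $i$ and an unordered pair $\{j,l\}$, such that
$$t\le d_j=d_l\le t+\sqrt n,\qquad d_i=d_j+2\sigma,\qquad\psi(\sigma\Sigma\mathcal Q_S\Sigma)>-\eta.$$
Here $i$ is taken as the first coordinate. The errors in (5.1) and (5.3) are $O(\varepsilon\ell^{-1/4})$. Hence, for $\eta>0$ and w.h.p., $W(-\eta)>0$ implies a misplaced index with $d_{(k)}\ge t$, and such an index implies $W(\eta)>0$.

Apply (3.5) with $\delta=1$, conditionally on the inner entries. Sign changes preserve the law of $\mathcal G$. Summing over the lattice points $x\in[t,t+\sqrt n]$, which have spacing $2$, we find
$$\mathbb EW(\eta)\sim\frac{n^3}2\sum_x\big(2\phi_n(x)\big)^3\,\mathbb P(\psi(\mathcal G)>-\eta)\longrightarrow\frac{8s^3}9\,\mathbb P(\psi(\mathcal G)>-\eta).$$
The last step uses (3.1) and $t^2\sim\frac43n\ell$. The factorial moment argument of (a) again gives a Poisson limit.

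Finally, $\mathcal G_{12}+\mathcal G_{13}+2\mathcal G_{23}$ and $\mathcal G_{12}-\mathcal G_{13}$ are independent, with variances $6$ and $2$. For independent standard Gaussians $\zeta_1,\zeta_2$,
$$\mathbb P(\psi(\mathcal G)>0)=\mathbb P\big(\zeta_1>\sqrt3\,|\zeta_2|\big)=\frac16.$$
Letting $\eta\to0$ gives the Poisson mean $4s^3/27$. ∎

**Remark.** Replacing $X$ by $-X$ leaves $\kappa$ and $h$ unchanged. Theorems 2 and 3 therefore also hold at the lower end of the spectrum. For $G(n,p)$ they then compare the Fiedler vector and its successors with the smallest degrees. For entry laws not covered by Theorem 3, we have determined the exponent of $K_n$ but not a limiting law.
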